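# Compact convex sets in tangent bundles of Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a compact subset of the tangent bundle of a Hadamard manifold, endowed with the Sasaki metric, lies in a compact convex set. If the curvature tensor has norm at most $\kappa$, this holds for all compact sets of vectors $v$ with $\kappa|v|^2<32/(3\sqrt3)$, and the constant is optimal in every dimension $n\ge2$. If the curvature tensor and its covariant derivative are bounded and $n\le3$, no restriction on $|v|$ is needed. In every dimension $n\ge4$, a restriction is needed for the universal cover of some closed manifold. We also give explicit convex exhaustion functions over symmetric and negatively pinched Hadamard manifolds, and we apply the results to a hypothesis used for generalized vector quasi-equilibrium problems.

**Keywords** Hadamard manifold · Sasaki metric · Totally convex set · Convex exhaustion function · Generalized vector quasi-equilibrium problem

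## 1 Introduction

Variational inequalities and the equilibrium problems of Blum and Oettli [1] were carried over to Hadamard manifolds by Németh [2] and by Colao et al. [3]. Li and Huang [4] then treated vector quasi-equilibrium problems governed by a set-valued vector field on a compact subset of a Hadamard manifold $M$. Their Theorems 3.1, 4.1 and 4.2 assume that the values of the field lie in a *compact convex subset of the tangent bundle* $TM$. In Euclidean space this only says that the field is bounded. No metric on $TM$ is named in [4], and we take the standard one, due to Sasaki [5]. The following question then arises: *does every compact subset of $TM$ lie in a compact convex set?*

The usual tools do not answer it. Unless $M$ is flat, $TM$ has planes of positive curvature [6], so it is not a Hadamard manifold. The function $|v|^2$ is convex on $TM$ (see [7, 8]), but its sublevel sets are not compact. Kristály et al. [9] showed that several other convexity assumptions in this literature force $M$ to be Euclidean; the present one turns out to behave differently. Finite sets with noncompact closed convex hull were recently found in Hadamard spaces [10, 11], but those spaces are not locally compact, whereas $TM$ is a complete finite-dimensional manifold. We know of no earlier work on the question.

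In this paper we show that the answer depends on the length of the vectors, and we find the sharp threshold. Put
$$c_*=\frac{32}{3\sqrt3}=6.158\ldots.$$
If the curvature tensor has norm at most $\kappa$, every compact subset of $\{\kappa|v|^2<c_*\}$ lies in a compact totally convex set (Corollary 3.1). The constant cannot be increased in any dimension $n\ge2$ (Example 3.1). If the covariant derivative of the curvature is also bounded, only the almost flat planes contribute to $\kappa$ (Theorem 4.1). In particular, for universal covers of closed nonpositively curved manifolds the answer is always yes when $n\le3$. For every $n\ge4$ it can be no, with the same sharp constant (Theorem 4.2). Over hyperbolic space the function $d(o,x)+|v|^4/16$ is convex, and $1/16$ is optimal (Theorem 4.3). For rotationally symmetric manifolds whose radial curvature is $-cr^\alpha$ at large distance $r$, with $c>0$ and $\alpha\ge0$, the answer is yes exactly when $\alpha<2/3$ (Theorem 4.4).

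## 2 Preliminaries

We fix the notation here and refer to [12] for the basic facts of Riemannian geometry.

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$, with curvature tensor $R(X,Y)=[\nabla_X,\nabla_Y]-\nabla_{[X,Y]}$ and sectional curvature $\sec$. Fix $o\in M$, put $r=d(o,\cdot)$, and let $B(r_0)=\{r\le r_0\}$. On $M\setminus\{o\}$ put $N=\nabla r$ and $H=\operatorname{Hess}r$. Then $H(N,\cdot)=0$, and $H(X,X)\ge|X|^2/r$ for $X\perp N$.

A curve in $TM$ is a pair $(x(t),v(t))$, where $v$ is a vector field along $x$. Its squared speed in the Sasaki metric is $|x'|^2+|D_tv|^2$, where $D_t$ is the covariant derivative. This metric is complete. A subset of $TM$ is bounded if and only if $r$ and $|v|$ are bounded on it.

**Proposition 2.1** [5] *A curve $(x,v)$ is a geodesic of $TM$ if and only if $X=x'$ and $w=D_tv$ satisfy*
$$D_tX=-R(v,w)X,\qquad D_tw=0. \tag{1}$$

Geodesics between two points of $TM$ need not be unique, so we use a strong and a weak notion of convexity.

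**Definition 2.1** A set $C\subseteq TM$ is said to be

(i) *totally convex* if it contains every geodesic segment whose endpoints lie in $C$;

(ii) *weakly convex* if any two of its points are joined by some minimal geodesic of $TM$ contained in $C$.

**Definition 2.2** For $K\subseteq M$ and $a\ge0$, let $D(K,a)=\{(x,v):x\in K,\ |v|\le a\}$. We define

(i) $\varrho_-$ as the supremum of all $a$ such that, for every compact $K$, the set $D(K,a)$ lies in a compact totally convex set;

(ii) $\varrho_+$ as the supremum of all $a$ such that, for every compact $K$, the set $D(K,a)$ lies in a bounded weakly convex set.

*Remark 2.1* We have $0\le\varrho_-\le\varrho_+\le\infty$. All lower bounds below concern $\varrho_-$ and all upper bounds concern $\varrho_+$. They therefore hold for every notion of convexity between (i) and (ii) of Definition 2.1. We use the conventions $1/0=\infty$ and $1/\infty=0$.

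**Definition 2.3** Let $\|R(X,Y)\|$ denote the operator norm.

(i) $\kappa$ is the supremum of $\|R(X,Y)\|$ over all orthonormal pairs $X,Y$.

(ii) For $\delta>0$, $\kappa_\delta$ is the same supremum over the pairs with $\sec(X,Y)\ge-\delta$, with $\sup\emptyset=0$. We put $\kappa_0=\lim_{\delta\to0}\kappa_\delta$.

(iii) We put $\Lambda(o)=0$ and, for $x\ne o$,
$$\Lambda(x)=\max\left\{\frac{\|R(X,N)\|^2}{H(X,X)}:\ X\in T_xM,\ |X|=1,\ X\perp N\right\}.$$

*Remark 2.2* Since $H(X,X)\ge1/r$ in (iii), the function $\Lambda$ is bounded on bounded sets and $\Lambda\le\kappa^2r$. If $M$ covers a closed manifold, compactness shows that $\kappa_0$ is the largest value of $\|R(X,Y)\|$ on planes of curvature zero.

Let $k:[0,\infty)\to[0,\infty)$ be smooth and constant near $0$, and let $f$ solve $f''=kf$, $f(0)=0$, $f'(0)=1$. The *model manifold* with radial curvature $-k$ is $\mathbb R^n$ with the metric $dr^2+f(r)^2g_{S^{n-1}}$ and base point the origin. It is a Hadamard manifold, and the planes through $o$ are totally geodesic. For unit vectors $X\perp N$,
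$$H(X,X)=f'/f,\qquad \|R(X,N)\|=k,\qquad \Lambda=k^2f/f'. \tag{2}$$

## 3 Compact convex sets in the tangent bundle

This section contains an existence theorem, a matching nonexistence theorem, and an example in which the two bounds agree.

**Lemma 3.1** *Let $(x,v)$ be a geodesic of $TM$, and write $r(t)=r(x(t))$ and $\rho(t)=|v(t)|$. Then $\rho$ is convex and $\omega=|v\wedge w|$ is constant. If $\omega=0$, then $r$ is convex. If $\omega>0$, then $\rho>0$ and $\rho''=\omega^2/\rho^3$, and wherever $r>0$,*
$$r''\ge-\tfrac14\Lambda(x)\rho^3\rho''. \tag{3}$$

*Proof* By (1), $v$ is an affine function of $t$ in a parallel frame. This gives the assertions on $\rho$ and $\omega$. If $\omega=0$, then $x$ is a geodesic of $M$, so $r$ is convex. In general, (1) and the symmetries of $R$ give
$$r''=H(X,X)-\langle R(X,N)v,w\rangle. \tag{4}$$
Both terms depend only on the component of $X$ orthogonal to $N$. As $R(X,N)$ is skew-symmetric,
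$$|\langle R(X,N)v,w\rangle|\le\|R(X,N)\|\,\omega\le\sqrt{\Lambda H(X,X)}\,\omega\le H(X,X)+\tfrac14\Lambda\omega^2 .$$
Since $\omega^2=\rho^3\rho''$, we obtain (3). □

The constant $c_*$ enters through the identity
$$\max_{0\le s\le a}(a-s)s^3=\frac{27a^4}{256}=\frac{4a^4}{c_*^2}, \tag{5}$$
where the maximum is attained at $s=3a/4$.

**Theorem 3.1** *Suppose that $\Lambda\le\lambda r+b$ on $M$, where $\lambda,b\ge0$. Then the following assertions hold.*

(i) *Let $a,L>0$ satisfy*
$$\frac{\lambda a^4}{c_*^2}+\frac{ba^3}{4L}<1. \tag{6}$$
*Then $C(L,a)=\{(x,v):r(x)+L|v|\le La\}$ is compact and totally convex.*

(ii) $\varrho_-^4\ge c_*^2/\lambda$.

(iii) *If $\lambda=0$, then $r(x)+\frac b{16}|v|^4$ is a convex function on $TM$ with compact sublevel sets.*

*Proof* Compactness is clear in (i) and (iii).

To prove (i), let $(x,v):[0,1]\to TM$ be a geodesic with endpoints in $C(L,a)$. If $\omega=0$, then $r+L\rho$ is convex and the geodesic stays in $C(L,a)$.

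Let $\omega>0$, and choose $a'>a$ so close to $a$ that (6) holds for $a'$. Since $\rho\le a$ by convexity, the function $r/(a'-\rho)$ is continuous on $[0,1]$. It is at most $L$ at the endpoints. Suppose that its maximum is $L'>L$, attained at $t_0\in(0,1)$. Then $r(t_0)=L'(a'-\rho(t_0))>0$, and $r+L'\rho$ has a maximum at $t_0$. At $t_0$, (5) and (6) give
$$\tfrac14\Lambda\rho^3\le\tfrac14\lambda L'(a'-\rho)\rho^3+\tfrac14ba'^3\le L'\left(\frac{\lambda a'^4}{c_*^2}+\frac{ba'^3}{4L'}\right)<L'.$$
By (3), $(r+L'\rho)''(t_0)\ge(L'-\frac14\Lambda\rho^3)\rho''>0$, which is impossible at a maximum. Hence $r\le L(a'-\rho)$ on $[0,1]$. Letting $a'\to a$ proves (i).

For (ii), let $0\le a_0<a$ with $\lambda a^4<c_*^2$, and let $K$ be compact. For large $L$, (6) holds and $D(K,a_0)\subseteq C(L,a)$.

For (iii), the case $\omega=0$ is immediate. If $\omega>0$, then $(\rho^4)''\ge4\rho^3\rho''$, so (3) gives $(r+b\rho^4/16)''\ge0$ wherever $r>0$. By (1), $|x'|$ is constant. Thus either $x$ is constant, or the zeros of $r$ are isolated and $r'$ jumps from $-|x'|$ to $|x'|$ at each of them. In both cases the function is convex along the geodesic. □

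Remark 2.2 now yields the following bound.

**Corollary 3.1** *If $\kappa<\infty$, then $\varrho_-^2\ge c_*/\kappa$. More precisely, $C(L,a)$ is totally convex whenever $a,L>0$ and $\kappa a^2<c_*$.*

We turn to obstructions.

**Definition 3.1** Let $F\subseteq M$ be a complete connected totally geodesic surface through $o$, and let $E\subseteq TM|_F$ be a parallel subbundle of rank two. We call $(F,E)$ a *reducing pair* if $R(v,w)T_xF\subseteq T_xF$ for all $x\in F$ and $v,w\in E_x$.

For $x\in F\setminus\{o\}$, let $T\in T_xF$ be a unit vector orthogonal to $N$, let $e,e'$ be an orthonormal basis of $E_x$, and put $\beta(x)=|\langle R(T,N)e,e'\rangle|$. A *minorant* of the pair is a continuous function $\Gamma:(0,\infty)\to[0,\infty)$ such that
$$\beta(x)^2/H(T,T)\ge\Gamma(r(x))\qquad\text{for all }x\in F\setminus\{o\}.$$

*Remark 3.1* For a reducing pair, (1) restricts to a system on $E$, so $E$ is totally geodesic in $TM$. The pair $(F,TF)$ is always reducing. So is $F$ with its normal bundle, if $n=4$ and $F$ is locally the fixed point set of an isometric involution. Indeed, the involution fixes $R(v,w)X$ when $v,w$ are normal and $X$ is tangent to $F$.

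**Lemma 3.2** *Let $(F,E)$ be a reducing pair with minorant $\Gamma$, and let $r_0,a>0$. Suppose that a bounded weakly convex set $C$ contains $D(B(r_0),a)$. Then there is an even concave function $u:(-a,a)\to[r_0,\sup_Cr]$ such that, for all $s\in(0,a)$,*
$$-u'_+(s)\ge\tfrac14s^3\,\Gamma(u(s)), \tag{7}$$
$$(a-s)s^3\,\Gamma(u(s))\le4u(s). \tag{8}$$
*Here $u'_+$ is the right derivative.*

*Proof* Let $U$ be the interior of $C\cap E$ relative to $E$, and define
$$u(s)=\min\{r(x):(x,v)\in E\setminus U,\ |v|=|s|\},\qquad |s|<a.$$
The set $E\setminus U$ is closed, $F$ is unbounded and $C$ is bounded. Hence the minimum exists, $u$ is lower semicontinuous, and $r_0\le u\le\sup_Cr$. By definition,
$$(x,v)\in E,\quad |v|<a,\quad r(x)<u(|v|)\quad\Longrightarrow\quad(x,v)\in U. \tag{9}$$
We prove three statements:

(I) if $\gamma$ is a geodesic of $E$ and $\gamma(t)\in U$ for all small $t\ne0$, then $\gamma(0)\in U$;

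(II) $u$ is concave;

(III) (7) holds at every $s\in(0,a)$ where $u$ is differentiable.

For (I), choose $\tau>0$ so small that $\gamma(\pm\tau)\in U$ and that every geodesic $[-\tau,\tau]\to TM$ with initial data near $\gamma'(0)$ is the unique minimal geodesic between its endpoints. Every point of $E$ near $\gamma(0)$ is the midpoint of such a geodesic with both endpoints in $U$. By weak convexity, all these points lie in $C$. Hence $\gamma(0)\in U$.

Suppose that (II) fails. Then there are $s_1<s_2$ and an affine function $\ell$ that agrees with $u$ at $s_1,s_2$ and exceeds $u$ somewhere between them. For small $\varepsilon>0$, the function $u(s)-\ell(s)-\varepsilon s^2$ attains its minimum over $[s_1,s_2]$ at an interior point $s_0$. Thus, for some $p\in\mathbb R$ and all small $t$,
$$u(s_0+t)\ge u(s_0)+pt+\varepsilon t^2.$$
Choose $(x_0,s_0e)\in E\setminus U$ with $|e|=1$ and $r(x_0)=u(s_0)$. Let $x(t)$ be the radial geodesic through $x_0$ with $r(x(t))=u(s_0)+pt$, and extend $e$ in parallel along it. By (1), $(x(t),(s_0+t)e(t))$ is a geodesic of $E$. By (9), it lies in $U$ for small $t\ne0$. This contradicts (I).

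For (III), put $p=-u'(s)$ and choose $(x_0,se)\in E\setminus U$ with $|e|=1$ and $r(x_0)=u(s)$. Choose the sign of $e'$ so that $\langle R(T,N)e,e'\rangle=\beta=\beta(x_0)$. For $\xi\in\mathbb R$, consider the geodesic of $E$ through $(x_0,se)$ with $X(0)=T$ and $w(0)=(\xi/s)e'$. At $t=0$ we have $r'=\rho'=0$ and $\rho''=\xi^2/s^3$, and (4) gives $r''=H(T,T)-\beta\xi$. Therefore
$$r(t)-u(\rho(t))=\frac{t^2}2\left(H(T,T)-\beta\xi+\frac{p\,\xi^2}{s^3}\right)+o(t^2).$$
By (9) and (I), the expression in parentheses is nonnegative for every $\xi$. Hence $4pH(T,T)\ge s^3\beta^2$, which proves (III).

The right derivative of a concave function is right continuous, and the points of differentiability are dense. So (7) holds on all of $(0,a)$. Finally, concavity and positivity of $u$ give $u(s)+(a-s)u'_+(s)\ge0$. Together with (7), this proves (8). □

**Theorem 3.2** *Suppose that $M$ has a reducing pair with a minorant $\Gamma$ such that $\liminf_{r\to\infty}\Gamma(r)/r\ge\lambda>0$. Then $\varrho_+^4\le c_*^2/\lambda$.*

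*Proof* Let $0<a<\varrho_+$. Then Lemma 3.2 applies for every $r_0>0$. Taking $s=3a/4$ in (8) and using (5), we get
$$a^4\inf_{r\ge r_0}\frac{\Gamma(r)}r\le c_*^2.$$
Letting $r_0\to\infty$ gives $\lambda a^4\le c_*^2$. □

The next example shows that Corollary 3.1 is sharp in every dimension.

*Example 3.1* Choose a smooth function $k$, equal to $1$ near $0$, such that

(a) $(1+r)^{-3}\le k\le1$ and $\int_0^\infty rk(r)\,dr<\infty$;

(b) for every $r\ge2$, $k$ takes the value $1$ somewhere in $[r-r^{-6},r]$.

Such a function is obtained by adding very narrow bumps to $(1+r)^{-3}$ along a discrete set. Let $S$ be the model surface with curvature $-k$, and let $M=S\times\mathbb R^{n-2}$. Then $\kappa=1$. We claim that $\varrho_-^2=\varrho_+^2=c_*$.

Since $f$ is convex, $f\le rf'$, and so $(\log f')'\le rk$. By (a), $f'$ increases to a finite limit, and hence $rf'/f\to1$. The pair $(S,TS)$ has the minorant $\Gamma=k^2f/f'$, and $\Gamma(r)\ge r^{-5}/2$ for large $r$.

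Let $0<a<\varrho_+$, $s=3a/4$ and $0<\delta<a/4$. Take $u$ from Lemma 3.2 with $r_0$ large. Concavity and (7) give
$$u(s)-u(s+\delta)\ge\tfrac14\delta s^3\Gamma(u(s))\ge u(s)^{-6}.$$
By (b), there is $s'\in[s,s+\delta]$ such that $k(r')=1$ at $r'=u(s')\ge r_0$. Applying (8) at $s'$, we obtain
$$(a-s-\delta)s^3\le4r'f'(r')/f(r').$$
Let $r_0\to\infty$ and then $\delta\to0$. By (5), $a^2\le c_*$. The claim follows from Corollary 3.1.

## 4 Applications

We apply Theorems 3.1 and 3.2 first to manifolds of bounded geometry, then to symmetric, pinched and model manifolds, and finally to the hypothesis of [4].

### 4.1 Manifolds of bounded geometry

**Theorem 4.1** *If $R$ and $\nabla R$ are bounded, then $\varrho_-^2\ge c_*/\kappa_0$.*

*Proof* Fix $\delta>0$ and put $\kappa'=\sup|\nabla R|$. We first find $\eta>0$ such that, for unit vectors $X\perp N$ at points with $r\ge1$,
$$H(X,X)\le\eta\quad\Longrightarrow\quad\sec(X,N)\ge-\delta. \tag{10}$$
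Suppose that $H(X,X)\le\eta$. Let $\sigma:[0,r]\to M$ be the unit speed geodesic from $o$ to the given point. Let $J$ be the Jacobi field along $\sigma$ with $J(0)=0$ and $J(r)=X$, and let $P$ be the parallel field with $P(r)=X$. The form $Q(Y)=-\langle R(Y,\sigma')\sigma',Y\rangle$ satisfies $0\le Q(Y)\le\kappa|Y|^2$, and
$$H(X,X)=\int_0^r\bigl(|D_tJ|^2+Q(J)\bigr)\,dt.$$
Hence $|J-P|^2\le\eta$ on $[r-1,r]$. From $Q(P)\le2Q(J)+2Q(J-P)$ we get $\int_{r-1}^rQ(P)\,dt\le2(1+\kappa)\eta$. Since $Q(P)$ is $\kappa'$-Lipschitz in $t$, for $0<\tau\le1$ we have
$$-\sec(X,N)=Q(P)(r)\le\frac{2(1+\kappa)\eta}{\tau}+\kappa'\tau.$$
Choosing first $\tau$ and then $\eta$ small gives (10).

Now let $r\ge1$. The quotient defining $\Lambda$ is at most $\kappa_\delta^2r$ if $H(X,X)\le\eta$, and at most $\kappa^2/\eta$ otherwise. For $r\le1$ it is at most $\kappa^2$. Thus $\Lambda\le\kappa_\delta^2r+b$ for some $b$. Theorem 3.1 gives $\varrho_-^2\ge c_*/\kappa_\delta$, and we let $\delta\to0$. □

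**Corollary 4.1** *Let $R$ and $\nabla R$ be bounded. If $n\le3$, or more generally if the curvature operator of $M$ is nonpositive, then every compact subset of $TM$ lies in a compact totally convex set.*

*Proof* For $n\le3$ every bivector is decomposable, so the curvature operator $\mathcal R$ is nonpositive. If $-\mu\le\mathcal R\le0$, then for orthonormal $X,Y$,
$$\|R(X,Y)\|^2\le|\mathcal R(X\wedge Y)|^2\le\mu\,|\sec(X,Y)|. \tag{11}$$
Hence $\kappa_0=0$, and Theorem 4.1 applies. □

*Remark 4.1* Example 3.1 shows that the bound on $\nabla R$ cannot be dropped, even for surfaces.

Next we show that Theorem 4.1 is sharp and that dimension three is the limit. The closed manifolds that we use come from the cusp closing of Hummel and Schroeder [13]; see also [14]. Curvature formulas of the following type are known (see [15]). We give the details because we need the exact metric near the added tori.

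Let $c>0$ and $\theta=dz+c(y_1\,dy_2-y_2\,dy_1)$. Regard $\mathbb R^3$ as the Heisenberg group $\mathcal H$ for which $dy_1,dy_2,\theta$ are left invariant. For positive functions $h(t),f(t)$, consider the metric
$$g=dt^2+h^2(dy_1^2+dy_2^2)+f^2\theta^2. \tag{12}$$
Put $p=h'/h$, $q=f'/f$, $s=cf/h^2$, $m=s(q-p)$, and
$$k_1=p^2+3s^2,\qquad k_2=q'+q^2,\qquad k_3=p'+p^2,\qquad k_4=pq-s^2.$$

**Lemma 4.1** *In the coframe $e^1=h\,dy_1$, $e^2=h\,dy_2$, $e^3=dt$, $e^4=f\theta$, with $e^{ij}=e^i\wedge e^j$, the curvature forms of (12) are*
$$\begin{aligned}
\Omega_{12}&=-k_1e^{12}-2me^{34},&\Omega_{34}&=-k_2e^{34}-2me^{12},\\
\Omega_{13}&=-k_3e^{13}-me^{24},&\Omega_{24}&=-k_4e^{24}-me^{13},\\
\Omega_{23}&=-k_3e^{23}+me^{14},&\Omega_{14}&=-k_4e^{14}+me^{23}.
\end{aligned}$$
*Suppose that $k_2,k_3,k_4>0$ and*
$$3|m|<\sqrt{k_1k_2}+\sqrt{k_3k_4}. \tag{13}$$
*If $k_1>0$, all sectional curvatures are negative. At a limit point where these formulas hold with $k_1=0$, they are nonpositive and vanish only on the plane $e_1\wedge e_2$.*

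*Proof* The equations $de^i=-\sum_j\phi_{ij}\wedge e^j$ are solved by the skew-symmetric connection forms
$$\phi_{12}=-se^4,\quad\phi_{13}=pe^1,\quad\phi_{23}=pe^2,\quad\phi_{41}=se^2,\quad\phi_{42}=-se^1,\quad\phi_{43}=qe^4.$$
The formulas follow from $\Omega_{ij}=d\phi_{ij}+\sum_l\phi_{il}\wedge\phi_{lj}$ and $s'=s(q-2p)$.

A decomposable unit bivector $\xi$ satisfies $\xi_{12}\xi_{34}=\xi_{13}\xi_{24}-\xi_{14}\xi_{23}$. Therefore $-\sec(\xi)=G+6m\,\xi_{12}\xi_{34}$, where
$$G=k_1\xi_{12}^2+k_2\xi_{34}^2+k_3(\xi_{13}^2+\xi_{23}^2)+k_4(\xi_{14}^2+\xi_{24}^2).$$
The same relation and the arithmetic–geometric mean inequality give
$$G\ge2\bigl(\sqrt{k_1k_2}+\sqrt{k_3k_4}\bigr)|\xi_{12}\xi_{34}|.$$
By (13), $-\sec(\xi)\ge\varepsilon G$ for some $\varepsilon>0$, which proves both assertions. □

**Theorem 4.2** *For every $n\ge4$ there is a closed nonpositively curved $n$-manifold whose universal cover satisfies*
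$$\kappa_0>0,\qquad\varrho_-^2=\varrho_+^2=c_*/\kappa_0.$$

*Proof* We proceed in three steps.

(I) *The warping functions.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Take $h=\cosh t$ and $f=\sinh t$ on $[0,1]$, and continue them to $[0,2]$ by
$$p=(1-\chi)\tanh t+\chi,\qquad q=(1-\chi)\coth t+2\chi.$$
On $[0,1]$ we have $k_2=k_3=pq=1$ and $m=c/\cosh^3t$. On $[1,2]$ we have $p'\ge0$, $p\ge\tanh t$, $q\ge\coth t$ and $q'\ge1-\coth^2t$. Thus, on $[0,2]$,
$$k_2\ge1,\qquad k_3\ge\tfrac12,\qquad k_4\ge1-s^2,$$
while $s$ and $m$ tend to zero uniformly as $c\to0$. Fix $c$ so small that $s<1$ and $3|m|<\sqrt{k_3k_4}$ on $[0,2]$.

For $t\ge2$, take $p=1$ and $q=2+\psi'$. Here $\psi$ is smooth, equals $\log s(2)$ near $t=2$, satisfies $0\le\psi'\le1/4$ and $|\psi''|\le1$, and vanishes for $t\ge t_*$, for some $t_*$. Then $s=e^\psi\le1$, and
$$k_1\ge3s^2,\qquad k_2\ge3,\qquad k_3=1,\qquad k_4\ge1,\qquad 3|m|\le\tfrac{15}4s<3s+1.$$
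So (13) holds for all $t$.

Let $z$ have period $2\pi$, and regard $(t,z)$ as polar coordinates in a plane. The tensors $dt^2+\sinh^2t\,dz^2$ and $\sinh^2t\,dz$ are smooth in this plane. Hence $g$ extends to a smooth metric on $W=\mathbb R^2\times\mathbb R^2$. The set $\{t=0\}$ is a flat plane, and it is the fixed point set of the isometry $z\mapsto z+\pi$. By Lemma 4.1 and continuity, its tangent planes have curvature zero and all other planes have negative curvature. On this set $k_1=0$ and $m=c$, so
$$\|R(e_1,e_2)\|=|\langle R(e_1,e_2)e_3,e_4\rangle|=2c. \tag{14}$$

(II) *Closing the cusps.* For $t\ge t_*$ we have $p=1$, $q=2$ and $s=1$. With these values for all real $t$ and $z$, (12) is the complex hyperbolic plane in horospherical coordinates, and the sets $\{t\le\mathrm{const}\}$ are horoballs.

As in [13], take a noncompact complex hyperbolic manifold of complex dimension two and finite volume whose cusp groups are unipotent. A neat nonuniform arithmetic lattice provides one. Fix disjoint embedded cusps. Each is the quotient of a horoball by a lattice in $\mathcal H$, and its boundary is fibred by circles coming from the centre of $\mathcal H$. By residual finiteness, there is a finite normal cover to which none of the first $j$ powers of any central generator lifts, for any prescribed $j$. We may therefore assume that all these circles are longer than $2\pi f(t_*+1)$.

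After a dilation of $\mathcal H$, each cusp group $\Pi$ meets the centre in $2\pi\mathbb Z$. The condition on the circles then says that $\Pi\backslash\{t\le t_*+1\}$ is contained in the given cusp. The group $\Pi/2\pi\mathbb Z$ acts on $W$ by isometries, freely and properly, since it projects onto a lattice of translations of the $(y_1,y_2)$-plane. The quotient of $\{t\le t_*+1\}\subset W$ is compact. Replace the end $\Pi\backslash\{t\le t_*+1\}$ by this quotient; the two metrics agree for $t_*\le t\le t_*+1$. Doing this at every cusp gives a closed nonpositively curved $4$-manifold. Its only planes of curvature zero are the tangent planes of the tori $\{t=0\}$.

(III) *The threshold.* Let $M$ be the universal cover. By (14) and Remark 2.2, $\kappa_0=2c$. Let $F$ be a lift of one of the tori, let $E$ be its normal bundle, and take $o\in F$. By Remark 3.1, $(F,E)$ is a reducing pair. Since $F$ is flat and totally geodesic, $H(T,T)=1/r$, and $\beta=2c$ by (14). So $\Gamma(r)=\kappa_0^2r$ is a minorant. Theorems 3.2 and 4.1 give $\varrho_-^2=\varrho_+^2=c_*/\kappa_0$.

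For $n>4$, take the product with a flat torus. This changes neither $\kappa_0$ nor the reducing pair and its minorant. □

*Remark 4.2* For totally convex sets, the obstruction in Theorem 4.2 is visible on two points. Let $v_0,v_1\in E_o$ be orthogonal with $|v_0|^2=|v_1|^2=2\pi/\kappa_0$. By (1), a geodesic of $E$ with $v(0)=v_0$ and $w(0)=v_1-v_0$ projects to a circle in $F$ that closes at time $1$, whatever its initial speed. If the circle encloses an area in $(2\pi/\kappa_0)\mathbb N$, the holonomy of $E$ around it is trivial and $v(1)=v_1$. Thus $v_0$ and $v_1$ are joined by geodesics that leave every compact set. Note that $c_*$ is slightly smaller than $2\pi$.

### 4.2 Symmetric, pinched and model manifolds

**Theorem 4.3** *The function $r(x)+\frac b{16}|v|^4$ is convex on $TM$, and so $\varrho_-=\infty$, in each of the following cases:*

(i) *$\sec\le-\delta^2<0$, $\kappa<\infty$ and $b=\kappa^2/\delta$;*

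(ii) *$M$ is a symmetric space, its curvature operator is at least $-\mu$ with $\mu>0$, and $b=\mu^{3/2}$.*

*Moreover, if $\sec\equiv-1$ and $r_0,a>0$, then the smallest totally convex set $C$ containing $D(B(r_0),a)$ satisfies*
$$r_0+\frac{a^4}{16}+\log(1-e^{-2r_0})\le\sup_Cr\le r_0+\frac{a^4}{16}. \tag{15}$$
*In particular, $b=1$ is the least admissible value for hyperbolic space.*

*Proof* By Theorem 3.1(iii), it suffices to show that $\Lambda\le b$. In case (i), Hessian comparison gives $H\ge\delta$ on $N^\perp$, so $\Lambda\le\kappa^2/\delta$.

In case (ii), the curvature operator is nonpositive. The operator $\mathcal J=-R(\cdot,N)N$ is parallel along radial geodesics and satisfies $0\le\mathcal J\le\mu$. Hence, on $N^\perp$,
$$H=\sqrt{\mathcal J}\coth(r\sqrt{\mathcal J})\ge\sqrt{\mathcal J}\ge\mathcal J/\sqrt\mu,$$
where the first expression is read as $1/r$ on the kernel of $\mathcal J$. By (11), $\|R(X,N)\|^2\le\mu\langle\mathcal JX,X\rangle\le\mu^{3/2}H(X,X)$.

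Now let $\sec\equiv-1$. The set $\{r+|v|^4/16\le r_0+a^4/16\}$ is compact and totally convex, which gives the upper bound in (15). For the lower bound, apply Lemma 3.2 to a totally geodesic plane $F$ through $o$, with $E=TF$ and $\Gamma=\tanh$. Then (7) gives $(\log\sinh u)'\le-s^3/4$ almost everywhere on $(0,a)$. Integrating, we get
$$e^{u(0)}\ge2\sinh u(0)\ge2e^{a^4/16}\sinh r_0,$$
and the lower bound follows from $u(0)\le\sup_Cr$. Convexity with some $b\in[0,1)$ would give $\sup_Cr\le r_0+ba^4/16$, contradicting (15) for large $a$. □

**Theorem 4.4** *Let $M$ be a model manifold with radial curvature $-k$, and suppose that $\lambda=\lim_{r\to\infty}k^2f/(rf')$ exists in $[0,\infty]$. Then $\varrho_-^4=\varrho_+^4=c_*^2/\lambda$. In particular, if $k=cr^\alpha$ for large $r$, with $c>0$ and $\alpha\ge0$, then*
$$\varrho_-^2=\varrho_+^2=\begin{cases}\infty,&\alpha<2/3,\\ c_*\,c^{-3/4},&\alpha=2/3,\\ 0,&\alpha>2/3.\end{cases}$$

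*Proof* Let $F$ be a plane through $o$. By (2), $\Lambda=k^2f/f'$, and this function is also a minorant of $(F,TF)$. For every finite $\lambda'>\lambda$ there is $b$ with $\Lambda\le\lambda'r+b$. The first assertion now follows from Theorems 3.1 and 3.2.

If $k=cr^\alpha$ for large $r$, the positive function $y=f'/(f\sqrt k)$ satisfies
$$y'=\sqrt k\,(1-y^2)-\frac{\alpha y}{2r}.$$
Hence $y\to1$, and $k^2f/(rf')\sim c^{3/2}r^{3\alpha/2-1}$. □

### 4.3 Generalized vector quasi-equilibrium problems

We return to condition (iii) of [4, Theorem 3.1], which asks for a compact convex set $C\subseteq TM$ containing all values of a vector field $A$ on a compact convex set $K$.

**Theorem 4.5** *Let $a>0$.*

(i) *If $a<\varrho_-$, then for every compact $K\subseteq M$ and every set-valued vector field $A$ on $K$ with values of norm at most $a$, some compact totally convex set contains all values of $A$.*

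(ii) *If $a>\varrho_+$, then some finite subset of $\{|v|<a\}$ lies in no bounded weakly convex set. Moreover, there are a closed ball $K$ and a smooth single-valued vector field $A$ with $|A|<a$ such that no bounded weakly convex set contains the graph of $A$ over $K$.*

*Proof* Assertion (i) follows from Definition 2.2.

For (ii), choose $a'\in(\varrho_+,a)$ and a compact set $K'$ such that $D=D(K',a')$ lies in no bounded weakly convex set. Fix $\zeta\in D$ and a simplex $\Delta\subset T_\zeta(TM)$ with $0$ in its interior. Let $2d$ be the distance from $0$ to $\partial\Delta$. For small $\varepsilon>0$, the vertices of $\varepsilon\Delta$ define, in normal coordinates, points $\zeta_0,\dots,\zeta_{2n}$ of $\{|v|<a\}$.

Define a continuous map $\Delta\to TM$ by successive coning: having mapped the face with the first $j$ vertices, join its image to $\zeta_j$ by the short geodesics, parametrized affinely. These geodesics are the unique minimal ones between their endpoints. So every weakly convex set containing the $\zeta_j$ contains the image of the map.

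In normal coordinates rescaled by $1/\varepsilon$, the map converges uniformly to the identity as $\varepsilon\to0$. Fix $\varepsilon$ so that it moves every point by less than $d$. By Brouwer's theorem, its image contains the ball of radius $\varepsilon d$ about $\zeta$. This remains true when the $\zeta_j$ are slightly perturbed.

Cover $D$ by finitely many of the corresponding open balls. Perturb all the vertices so that their base points in $M$ are distinct. We obtain a finite set $Z\subset\{|v|<a\}$ such that every weakly convex set containing $Z$ contains $D$, and hence is unbounded. Bump functions with disjoint supports give a smooth field $A$ with $|A|<a$ whose graph contains $Z$. Take for $K$ any closed ball containing the base points of $Z$. □

*Remark 4.3* For the Sasaki metric, the existence of $C$ in [4] is thus equivalent to boundedness of the field on the manifolds of Corollary 4.1 and Theorem 4.3. These include the hyperbolic spaces and the positive definite matrices with the affine-invariant metric. On the manifolds of Theorem 4.2 it is a real restriction. On the model manifolds of Theorem 4.4 with $\alpha>2/3$, it fails for smooth fields of arbitrarily small norm. Theorem 4.5 concerns this hypothesis only, and makes no assertion about the conclusions of [4].

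*Remark 4.4* We have not decided what happens when $a$ equals the threshold. Nor have we characterized all closed nonpositively curved manifolds of dimension $n\ge4$ whose universal cover has $\varrho_-=\infty$. Theorems 4.1 and 4.2 suggest asking whether this holds exactly when every flat in the universal cover has a flat normal bundle.
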